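# THE LOSS OF MODULUS FOR WEAK SHARP MINIMA OF CONVEX COMPOSITE FUNCTIONS ON INCOMPLETE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known first-order condition with constant $a$ yields weak sharp minima of a convex composite function $g\circ f$ on any normed space, but with a modulus reduced by a geometric constant $c$ of the solution set. We ask when this loss really occurs in unconstrained problems. In every incomplete space, the local modulus can be exactly $ac$. However, it is at least $a$ if a number $\rho(f'(x))$, defined through the weak\* topology, vanishes. This covers all compact derivatives. On spaces of countable dimension, the condition $\rho(f'(x))=0$ is also necessary, provided the range space may be enlarged. For maps from a proper dense subspace of $\ell^p$ into $\ell^q$, where $1<p,q<\infty$, a loss is possible if and only if $p=q$.

**Keywords.** Convex composite function; Incomplete normed space; Super efficiency; Support point; Weak sharp minimum.

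## 1. INTRODUCTION

Let $X$ and $Y$ be real normed spaces, $f:X\to Y$, and let $g:Y\to\mathbb R\cup\{+\infty\}$ be convex. Suppose that $g\circ f$ is finite and constant on a closed convex set $C\subseteq X$. The local modulus at $x\in C$ is

$$\mu:=\liminf_{v\to x,\ v\notin C}\frac{g(f(v))-g(f(x))}{\mathbf d(v,C)},$$

where $\mathbf d(\cdot,C)$ is the distance to $C$, and $\mu:=+\infty$ at interior points. Thus $\mu>0$ means that, near $x$, the set $C$ consists of weak sharp minima in the sense of Burke and Ferris [1].

One expects $\mu\ge a$ if every normal to $C$ of length $a$ is a subgradient. Without completeness, such a test can mislead. Let $X_0\subseteq\ell^2$ be the space of finitely supported sequences, $\xi\in\ell^2\setminus X_0$ and $c\in\,]0,1[$. On the inner product space $X_0\times\mathbb R$, consider

$$h(u,t):=\max\{0,\sqrt{1-c^2}\,\|u-\xi\|-ct\},\qquad C:=\{h=0\}.$$

Every unit normal to $C$ is a subgradient of $h$. Nevertheless, $h/\mathbf d(\cdot,C)$ is close to $c$ below the missing vertex $(\xi,0)$. The constant $c$ in the following definition accounts for this effect.

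**Definition.** We call $(f,g,C,x)$ *admissible* with constants $a,b>0$ and $c\in\,]0,1]$ if, for some $r>0$, the map $f$ is uniformly differentiable on $B(x,r)$,

$$aB_{X^*}\cap N(C,y)\subseteq\big(bB_{Y^*}\cap\partial g(f(y))\big)\circ f'(y)\quad\text{for all }y\in C\cap B(x,r),\tag{1.1}$$

and

$$\forall\alpha>0,\ v\in X\setminus C\ \ \exists z\in C,\ L\in N(C,z)\cap B_{X^*}:\quad L(v-z)\ge c\|v-z\|-\alpha.\tag{1.2}$$

Normal cone characterizations of weak sharp minima are given in [2, 3] for convex problems, and in [4, 5] for semi-infinite and convex composite problems in Banach spaces. Hamann [6] introduced the above hypotheses in order to dispense with completeness, and obtained $\mu\ge ac/2$. It is well known that incomplete spaces may lack support points [7, 8], subgradients [9] and Ekeland's principle [10]. Phelps [11] studied which support points can be discarded in the representation of a convex set. These results do not say for which maps $f$ the factor $c$ is needed, and this question seems not to have been considered.

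In Section 2, we show that the answer is governed by the derivative $f'(x)$. Theorem 2.2 gives a condition on $f'(x)$ which forces $\mu\ge a$, however small $c$ may be. Theorem 2.3 shows that this condition is necessary if $X$ has countable dimension and the range space may be enlarged. Section 3 contains an application to super efficiency. We treat only the unconstrained case, which is the case $A=X$ in [6].

Throughout, $B(x,r)$ is an open ball and $B_X$, $B_{X^*}$, $B_{Y^*}$ are closed unit balls. We write $\partial g$, $N(C,y)$ and $\sigma_M$ for the subdifferential, normal cone and support function of convex analysis, and $M\circ T:=\{y^*\circ T\mid y^*\in M\}$. A Gâteaux-differentiable map $f$ is uniformly differentiable on $V$ if

$$\forall\varepsilon>0\ \exists\delta>0\ \forall u,v\in V:\quad\|u-v\|<\delta\ \Rightarrow\ \|f(u)-f(v)-f'(v)(u-v)\|\le\varepsilon\|u-v\|.$$

The letter $M$ always denotes a nonempty, bounded, weak\* closed, convex subset of $X^*$. For a bounded linear $T:X\to Y$ and $\eta>0$, we put

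$$U(T,\eta):=B_{Y^*}\circ T+\eta B_{X^*}=\{L\in X^*\mid L(u)\le\|Tu\|+\eta\|u\|\text{ for all }u\in X\}.$$

The two sets agree because they are weak\* compact and convex, with the same support function.

## 2. CONDITIONS FOR THE FULL MODULUS

We first recall the known estimate [6, Theorem 2.2]. There, (1.1) is written as an equivalent inequality between support functions.

**Theorem 2.1.** *If $(f,g,C,x)$ is admissible with constants $a,b,c$, then $\mu\ge ac/2$.*

Our conditions use the following quantity.

**Definition.** With $\sup\emptyset:=0$, let

$$\rho(M):=\sup\{\delta>0\mid M\setminus(L+\delta B_{X^*})\text{ is weak* dense in }M\text{ for some }L\in M\}.$$

For a bounded linear $T:X\to Y$, let

$$\rho(T):=\inf_{\eta>0}\ \sup\{\rho(M)\mid M\subseteq U(T,\eta)\}.$$

Both quantities are positively homogeneous, and $\rho(T)$ depends only on the seminorm $\|T(\cdot)\|$. We have $\rho(M)=0$ whenever the points of weak\*-to-norm continuity of $M$, a notion studied in [12], are norm dense in $M$. In contrast, $\rho(B_{X^*})\ge1$ if $X$ is infinite-dimensional.

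**Theorem 2.2.** *If $(f,g,C,x)$ is admissible with constants $a,b,c$, then*

$$\mu\ge\max\Big\{ac,\ a-\frac{2b}{c}\,\rho(f'(x))\Big\}.$$

*In particular, $\mu\ge a$ if $\rho(f'(x))=0$.*

*Proof.* Put $T:=f'(x)$. Apply uniform differentiability to the pairs $(y+u,y)$, $(y+u,x)$ and $(y,x)$ with $\|u\|=\|y-x\|$. This shows that $f'$ is norm continuous at $x$. Given $\eta\in\,]0,1]$ with $b\eta<ac$, we can therefore choose $r_0\in\,]0,r]$ such that

$$\|f'(z)-T\|\le\eta,\qquad\|f(v)-f(z)-f'(z)(v-z)\|\le\eta\|v-z\|\quad\text{for }v,z\in B(x,r_0).$$

Let $z\in C\cap B(x,r_0)$ and $L\in N(C,z)\cap B_{X^*}$. By (1.1), $aL=y^*\circ f'(z)$ for some $y^*\in bB_{Y^*}\cap\partial g(f(z))$. Hence

$$L\in\frac ba\,U(T,\eta),\tag{2.1}$$

$$g(f(v))-g(f(x))\ge aL(v-z)-b\eta\|v-z\|\quad\text{for }v\in B(x,r_0).\tag{2.2}$$

*Step 1: the bound $ac$.* This is the argument of [6] with a smaller tolerance. For $v\notin C$, take $z,L$ from (1.2). Since $L(v-z)\le L(v-x)$, we have $c\|v-z\|\le\|v-x\|+\alpha$. Thus (2.2) applies if $\|v-x\|$ and $\alpha$ are small, and gives

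$$g(f(v))-g(f(x))\ge(ac-b\eta)\,\mathbf d(v,C)-a\alpha.$$

Letting $\alpha\to0$ and then $\eta\to0$, we obtain $\mu\ge ac$.

For the second bound, we may assume $\beta_0:=b\rho(T)/(ac)<1/2$. Fix $\beta\in\,]\beta_0,1/2[$, $R:=1/(1-\beta)$ and $\delta\in\,]R\beta_0,R\beta[$. Then $1+\delta<R$. For all sufficiently small $\eta$,

$$\rho(M)<\delta\quad\text{whenever}\quad M\subseteq\frac{Rb}{ac}\,U(T,2\eta).\tag{2.3}$$

Take $v\in B(x,r_0/4)\setminus C$ and put

$$d:=\mathbf d(v,C),\qquad s:=\eta d,\qquad\tau:=\eta s\min\{1,b/(3a)\}.$$

Choose $z_0\in C$ with $\|v-z_0\|\le d+\tau$, and define

$$C_0:=C\cap(z_0+sB_X),\qquad\sigma:=\sigma_{C_0-z_0}\ge0,\qquad M:=\{L\in RB_{X^*}\mid\sigma(L)\le\tau\}.$$

Every $z\in C_0$ satisfies $\|v-z\|\le(1+2\eta)d$, so $C_0\subseteq B(x,r_0)$. By separation, there is $L_0\in B_{X^*}$ with $L_0(v-y)\ge d$ for all $y\in C$. Then $\sigma(L_0)\le L_0(v-z_0)-d\le\tau$, so $L_0\in M$.

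*Step 2: (2.3) applies to $M$.* Let $L\in M$, $\|u\|=cs/3$ and $w:=z_0+u$. If $w\in C$, then $L(u)\le\tau$. Otherwise, for $0<\alpha<cs/3$, condition (1.2) gives $z\in C$ and $L^*\in N(C,z)\cap B_{X^*}$ with

$$c\|w-z\|-\alpha\le L^*(w-z)\le L^*(u)\le cs/3.$$

Hence $\|w-z\|\le2s/3$ and $z\in C_0$. Using (2.1) for $L^*$, we get

$$L(u)=L(z-z_0)+L(w-z)\le\tau+\frac{Rb}{ac}\big(\|Tu\|+\eta\|u\|\big)+\frac{R\alpha}{c}.$$

Since $\alpha$ is arbitrarily small and $\tau\le\eta b\|u\|/(ac)$, both cases give $L(u)\le\frac{Rb}{ac}(\|Tu\|+2\eta\|u\|)$. By homogeneity, this holds for all $u\in X$.

*Step 3: a normal close to $L_0$.* We replace the Brøndsted–Rockafellar argument [13] by a finite-rank penalization in $X^*$. Since $\rho(M)<\delta$, there are $L_1\in M$ and $u_1,\dots,u_n\in X$ such that

$$M\cap W\subseteq L_0+\delta B_{X^*},\qquad\text{where }W:=\Big\{L\in X^*\ \Big|\ \sum_i\big((L-L_1)(u_i)\big)^2\le1\Big\}.$$

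The convex set $W\cap\{\sigma\le\tau\}$ contains $L_1$, and $\|L_1\|\le1+\delta<R$. It has no element of norm exactly $R$, because such an element would lie in $M\cap W$. Hence it equals $M\cap W$. The weak\* lower semicontinuous function

$$J(L):=\sigma(L)+\tau\sum_i\big((L-L_1)(u_i)\big)^2$$

therefore satisfies $L_1\in\{J\le\tau\}\subseteq M\cap W$. So $J$ attains its minimum over $X^*$ at some $\bar L\in M\cap W$. With $u:=-2\tau\sum_i(\bar L-L_1)(u_i)\,u_i\in X$, minimality yields

$$\sigma(L)-\sigma(\bar L)\ge(L-\bar L)(u)\quad\text{for all }L\in X^*.$$

The choices $L=0$ and $L=2\bar L$ give $\sigma(\bar L)=\bar L(u)$, and then $L(u)\le\sigma(L)$ for all $L$. Consequently $z:=z_0+u\in C_0$ and $\bar L\in N(C_0,z)$.

The set $C$ meets the interior of $z_0+sB_X$. So the sum rule gives $\bar L=L'+L''$ with $L'\in N(C,z)$ and $L''\in N(z_0+sB_X,z)$. Since

$$\tau\ge\bar L(z-z_0)\ge L''(z-z_0)=s\|L''\|,$$

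we have $\|L''\|\le\eta$, and hence $\|L'-L_0\|\le\delta+\eta$. Applying (2.2) to $L'/(1+\delta+\eta)$, we obtain

$$\frac{g(f(v))-g(f(x))}{d}\ge a\,\frac{1-(\delta+\eta)(1+2\eta)}{1+\delta+\eta}-b\eta(1+2\eta).$$

As $\eta\to0$, this gives $\mu\ge a(1-\delta)/(1+\delta)\ge a(1-2\beta)$. Finally, let $\beta\to\beta_0$. $\square$

**Remark 2.1.** In a Banach space, (1.2) holds for every $c<1$ by [14, Proposition 1.3], so $\mu\ge a$ there. In general, (1.2) cannot be omitted even if $f'(x)=0$. By [8], every incomplete separable space contains a nonempty closed bounded convex set without support points. For this set, $f=0$ and $g=0$ satisfy (1.1), whereas $\mu=0$.

With regard to the condition $\rho(T)=0$, we have the following result. Its second part includes noncompact operators, such as the inclusion of $\ell^p$ in $\ell^q$ for $p<q$.

**Proposition 2.1.** *A bounded linear operator $T:X\to Y$ satisfies $\rho(T)=0$ in each of the following cases:*

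(i) *$T$ is compact;*

(ii) *$X$ is a dense subspace of $\ell^p$ and $Y=\ell^q$, where $1<p,q<\infty$ and $p\ne q$.*

*Proof.* (i) By Schauder's theorem, $B_{Y^*}\circ T$ is norm compact. Hence any net $L_i$ in $U(T,\eta)$ which converges weak\* to $L$ satisfies $\limsup\|L_i-L\|\le2\eta$. Thus $\rho(M)\le2\eta$ for all $M\subseteq U(T,\eta)$.

(ii) If $p>q$, then $T$ is compact by Pitt's theorem (see [15]). Let $p<q$, so that the conjugate exponents satisfy $q'<p'$. We may assume $\|T\|\le1$. On bounded subsets of $X^*=\ell^{p'}$, the weak\* topology is the weak topology, and it is metrizable. As in [15], we use that for $1<r<\infty$,

$$\|y+y_k\|^r=\|y\|^r+\|y_k\|^r+o(1)\quad\text{if }y_k\to0\text{ weakly in }\ell^r.\tag{2.4}$$

Fix $\delta\in\,]0,1]$. Since $q'<p'$, we can choose $N\in\mathbb N$ so large that $t:=\frac\delta2(2N)^{-1/p'}$ and $m:=(t/2)^{q'}$ satisfy $Nm>4$. Put $\eta:=t/2$ and

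$$J(L):=\inf\big\{\|y\|^{q'}+\eta^{-p'}\|L-T^*y\|^{p'}\ \big|\ y\in\ell^{q'}\big\}.$$

Then $J\le2$ on $U(T,\eta)$. If $\|u\|=t$, then $J(u)\ge m$, since each $y$ satisfies $\|y\|\ge t/2$ or $\|u-T^*y\|\ge t/2$. Moreover,

$$\liminf_kJ(L+u_k)\ge J(L)+m\quad\text{if }u_k\to0\text{ weakly and }\|u_k\|=t.\tag{2.5}$$

Indeed, nearly optimal $y_k$ for $L+u_k$ are bounded, so we may assume $y_k\to y$ weakly. Apply (2.4) to $y+(y_k-y)$ and to $(L-T^*y)+(u_k-T^*(y_k-y))$. This gives $J(L+u_k)\ge J(L)+J(u_k)+o(1)$.

Suppose that $L_0\in M\subseteq U(T,\eta)$ and that $M\setminus(L_0+\delta B_{X^*})$ is weakly dense in $M$. We construct $L_j\in M$ for $j\le N$ with

$$\|L_j-L_0\|^{p'}\le2jt^{p'},\qquad J(L_j)\ge jm/2.$$

Given $L_j$, we have $\|L_j-L_0\|\le\delta/2$. So $L_j$ is a weak limit of points of $M$ at distance at least $\delta/2\ge t$ from it. By convexity, there is a weakly null sequence $u_k$ with $\|u_k\|=t$ and $L_j+u_k\in M$. By (2.4) and (2.5), we can take $L_{j+1}:=L_j+u_k$ for a large $k$. But now $J(L_N)>2$, a contradiction. Hence $\rho(T)\le\delta$. $\square$

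Without a condition on the derivative, the bound $ac$ cannot be improved in any incomplete space.

**Proposition 2.2.** *Let $X$ be an incomplete subspace of $Y$, let $f$ be the inclusion, and let $c\in\,]0,1[$. Then there are a Lipschitz convex $g$ and a set $C$ with nonempty interior such that $(f,g,C,0)$ is admissible with constants $1,1,c$, and $\mu=c$.*

*Proof.* Let $E$ be the completion of $X$. Choose $e\in X$ and $l_0\in E^*$ with $\|e\|=\|l_0\|=l_0(e)=1$. Choose $\xi\in E\setminus X$ with $l_0(\xi)=0$, and $l_1\in E^*$ with $l_1(\xi)=1$, $l_1(e)=0$. In $E$, define

$$P:=\{te+u\mid t\ge0,\ \|u\|\le ct\},\qquad\Gamma:=\{s\xi+te\mid0\le s\le1,\ s^2\le t\le1\}.$$

Here $P$ is a closed convex cone with interior point $e$, and $\Gamma$ is compact and convex. So $D:=\Gamma+P$ is closed and convex, and $C:=D\cap X$ is dense in $D$.

A unit normal $L$ at $z\in C$ is nonpositive on $P$, so $L(e)\le-c$. Equality holds if $z\ne0$. Indeed, $\Gamma\cap X\subseteq\mathbb R_+e$, so we can write $z=\gamma+te+u$ with $\gamma\in\Gamma$, $t>0$ and $\|u\|\le ct$. Then $0\le L(z-\gamma)\le t(L(e)+c)$.

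For $v\in X\setminus C$, the ray $v+\mathbb R_+e$ meets the boundary of $C$ at a point $z$. A unit normal $L$ at $z$ exists and satisfies $L(v-z)\ge c\|v-z\|$. This proves (1.2). Put

$$h(w):=\sup\{L(w-z)\mid z\in C,\ L\in N(C,z)\cap B_{X^*}\}\quad(w\in E),$$

and $g(y):=\inf_{u\in X}\{h(u)+\|y-u\|\}$ for $y\in Y$. Then $g=h$ on $X$ and $g=0$ on $C$. Norm-preserving extensions of the normals give (1.1) with $a=b=1$.

Let $s>0$ be small. Normals at $0$ satisfy $L(\xi)\le0$, since they are nonpositive on $\Gamma$. A unit normal at $z\neq0$ satisfies

$$L(s\xi-z)=L(s\xi+s^2e-z)+cs^2\le cs^2.$$

Thus $h(s\xi)\le cs^2$. On the other hand, $L_s:=2sl_1-l_0$ is nonpositive on $P$ and at most $s^2$ on $\Gamma$, while $L_s(s\xi)=2s^2$. Hence $\mathbf d(s\xi,D)\ge s^2/\|L_s\|$, where $\|L_s\|\to1$ as $s\to0$. Approximating $s\xi$ by points of $X$ gives $\mu\le c$, and Theorem 2.2 gives equality. $\square$

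Call the pair $(X,Y)$ *lossless* if $\mu\ge a$ for all admissible data with $f:X\to Y$.

**Corollary 2.1.**

(i) *$(X,Y)$ is lossless for every $Y$ if and only if $X$ is complete.*

(ii) *$(X,Y)$ is lossless for every $X$ if and only if $Y$ is finite-dimensional.*

(iii) *If $X$ is a proper dense subspace of $\ell^p$ and $1<p,q<\infty$, then $(X,\ell^q)$ is lossless if and only if $p\ne q$.*

*Proof.* Sufficiency follows from Remark 2.1, Proposition 2.1 and Theorem 2.2. Necessity follows from Proposition 2.2. For (ii), note that every infinite-dimensional $Y$ has a subspace of countably infinite dimension, and such a subspace is incomplete. $\square$

Next, we turn to the necessity of $\rho(T)=0$. We need convex functions with slopes in a prescribed set which are bounded below but have no small subgradient.

Let $\mathcal F(M)$ be the set of convex $\varphi:X\to\mathbb R$ with $\varphi(u)-\varphi(v)\le\sigma_M(u-v)$ for all $u,v$. It is convex, and stable under finite maxima and addition of constants. All subgradients of its members lie in $M$. We give it the topology of uniform convergence on compact sets, which here coincides with pointwise convergence.

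For $\theta>0$, call $w$ a *$\theta$-descent vector* of $\varphi$ at $z$ if

$$\varphi(z+w)<\varphi(z)-\theta\|w\|.$$

By convexity, $tw$ is then one as well for $0<t\le1$. We call $\varphi$ *$\theta$-steep* on $Q$ if it has a $\theta$-descent vector at each point of $Q$. We call two functions *$\theta$-linked* on $Q$ if they have a common one at each point of $Q$. For compact $Q$, finitely many vectors suffice, with a uniform margin. So both properties are then open.

**Lemma 2.1.** *Let $\delta>0$ and suppose that*

$$M\setminus\theta B_{X^*}\text{ is weak* dense in }M\text{ for every }\theta\in\,]0,\delta[.\tag{2.6}$$

*Let $Q$ be a compact subset of a finite-dimensional subspace $V\subseteq X$, and let $\theta\in\,]0,\delta[$. Then the functions which are $\theta$-steep on $Q$ are dense in $\mathcal F(M)$.*

*Proof.* We use induction on $\dim V$, for all $M$, $Q$ and $\theta$ at once. Let $\varphi\in\mathcal F(M)$, a compact $S\supseteq Q$ and $\tau>0$ be given.

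If $V=\{0\}$, take $L\in\partial\varphi(0)$ and $L'\in M$ with $\|L'\|>\theta$ and $|L'-L|<\tau/2$ on $S$. Then $\max\{\varphi,\varphi(0)+\tau/2+L'\}$ is $\tau$-close to $\varphi$ on $S$. Near $0$ it is affine with slope $L'$, so it is $\theta$-steep at $0$.

Now let $V=V'\oplus\mathbb Re$, and let $Q'$ be the projection of $Q$ on $V'$. Put $I:=\{L(e)\mid L\in M\}$ and $M_\lambda:=\{L\in M\mid L(e)=\lambda\}$.

For $\lambda$ in the relative interior of $I$, the set $M_\lambda$ inherits (2.6). This is trivial if $I$ is a point. Otherwise, a net in $M$ converging to a point of $M_\lambda$ can be moved into $M_\lambda$. To do so, take convex combinations, with weights tending to zero, with fixed functionals giving the endpoints of $I$. Also, each $\psi\in\mathcal F(M_\lambda)$ satisfies $\psi(u+te)=\psi(u)+\lambda t$, so its descent vectors are unchanged along $\mathbb Re$.

By approximation, we may assume that $\varphi=\max_j(L_j+\beta_j)$ is a finite maximum, with $L_j\in M$ and each $L_j(e)$ in the relative interior of $I$. Let $\lambda_1<\dots<\lambda_m$ be the distinct values $L_j(e)$. If $m=1$, the induction hypothesis for $M_{\lambda_1}$ and $Q'$ finishes the proof. Otherwise, for $\lambda\in[\lambda_1,\lambda_m]$, set

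$$\Phi_\lambda:=\max\Big\{\sum_jt_j(L_j+\beta_j)\ \Big|\ t_j\ge0,\ \sum_jt_j=1,\ \sum_jt_jL_j(e)=\lambda\Big\}\in\mathcal F(M_\lambda).$$

For each $u$, the function $\lambda\mapsto\Phi_\lambda(u)$ is concave, it is affine on each $[\lambda_i,\lambda_{i+1}]$, and its maximum is $\varphi(u)$.

Fix $\theta'\in\,]\theta,\delta[$ and $R$ with $M\subseteq RB_{X^*}$. Choose $s\in\,]0,1[$ with $(1-s)\theta'-sR>\theta$. For $\psi,\tilde\psi\in\mathcal F(M)$ and $0\le t\le s$, this choice gives:

$$\text{if }\psi\text{ is }\theta'\text{-steep on }Q',\text{ then }\psi\text{ and }(1-t)\psi+t\tilde\psi\text{ are }\theta\text{-linked on }Q'.\tag{2.7}$$

Put $\omega_k:=(1-s)^k$ and choose $N$ with $\omega_N\le s$. Let $\Lambda$ consist of $\lambda_m$ and the points

$$\lambda_{i,k}:=\omega_k\lambda_i+(1-\omega_k)\lambda_{i+1}\qquad(i<m,\ 0\le k\le N).$$

We claim that for every $\tau'>0$ there are $\psi_\lambda\in\mathcal F(M_\lambda)$, $\lambda\in\Lambda$, such that $|\psi_\lambda-\Phi_\lambda|<\tau'$ on $S$, and functions with neighboring indices are $\theta$-linked on $Q'$.

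By the induction hypothesis, choose each $\psi_{\lambda_i}$ to be $\theta'$-steep on $Q'$ and $\tau'/2$-close to $\Phi_{\lambda_i}$ on $S$. Fix $i<m$ and write $\psi^0:=\psi_{\lambda_i}$, $\psi^\infty:=\psi_{\lambda_{i+1}}$. For $k=0,\dots,N-1$, the induction hypothesis lets us approximate

$$(1-s)\psi^k+s\psi^\infty\in\mathcal F(M_{\lambda_{i,k+1}})$$

by a member $\psi^{k+1}$ of the same class which is $\theta'$-steep on $Q'$. By (2.7) and openness, a close enough approximation is $\theta$-linked to $\psi^k$ on $Q'$.

On any compact set, $\psi^k$ differs from $\omega_k\psi^0+(1-\omega_k)\psi^\infty$ by at most the sum of the approximation errors. For $k=N$, this combination is $\theta$-linked to $\psi^\infty$ by (2.7). The neighborhood in which that link persists depends only on $\psi^0$ and $\psi^\infty$. We can therefore choose the errors so small that $\psi^N$ is $\theta$-linked to $\psi^\infty$, and their sum on $S$ is less than $\tau'/2$. The claim follows with $\psi_{\lambda_{i,k}}:=\psi^k$.

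Let $\Delta$ be the least gap in $\Lambda$. Choose $\kappa>0$ with $\kappa\lambda^2<\tau/2$ on $I$, and apply the claim with $2\tau'<\min\{\tau,\kappa\Delta^2\}$. Then

$$\psi:=\max_{\lambda\in\Lambda}(\psi_\lambda-\kappa\lambda^2)\in\mathcal F(M)$$

is $\tau$-close to $\varphi$ on $S$. Fix $z\in Q$. For $\lambda<\lambda'<\lambda''$ in $\Lambda$, the function $H(\lambda):=\Phi_\lambda(z)-\kappa\lambda^2$ satisfies

$$H(\lambda')\ge\min\{H(\lambda),H(\lambda'')\}+\kappa\Delta^2.$$

Hence the maximum defining $\psi(z)$ is attained at one index only, or at two neighboring indices only. The corresponding functions have a common $\theta$-descent vector $w$ at $z$. For small $t>0$, the vector $tw$ is a $\theta$-descent vector of $\psi$ at $z$. $\square$

**Lemma 2.2.** *Let $X$ have countable dimension and let $\rho(T)>0$. Then there is $\theta>0$ with the following property. For every $\eta>0$ and every compact $S\subseteq X$, there is $\varphi\in\mathcal F(U(T,\eta))$ such that $\varphi\ge0$ on $X$, $\varphi\le\eta$ on $S$, and*

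$$\|L\|>\theta\quad\text{for all }z\in X,\ L\in\partial\varphi(z).$$

*Proof.* Put $\delta:=\rho(T)/3$ and $\theta:=\delta/2$. There are $M_0\subseteq U(T,\eta)$ and $L_0\in M_0$ such that $M_0\setminus(L_0+2\delta B_{X^*})$ is weak\* dense in $M_0$. The set $M:=\frac12(M_0-L_0)\subseteq U(T,\eta)$ contains $0$ and satisfies (2.6).

By Tychonoff's theorem, $\mathcal F_+:=\{\varphi\in\mathcal F(M)\mid\varphi\ge0\}$ is a locally compact Hausdorff space. Write $X=\bigcup_nQ_n$ with finite-dimensional compact sets $Q_n$. The functions which are $\theta$-steep on $Q_n$ form an open subset of $\mathcal F_+$.

This subset is also dense. Given $\varphi\in\mathcal F_+$ and a small $\tau>0$, Lemma 2.1 approximates $\varphi+\tau$ by a function $\psi$ which is $\theta$-steep and positive on $Q_n$. Then $\max\{\psi,0\}\in\mathcal F_+$ is still $\theta$-steep on $Q_n$.

By Baire's theorem, every neighborhood of $0$ in $\mathcal F_+$ contains a function which is $\theta$-steep on $X$. All its subgradients have norm greater than $\theta$. $\square$

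**Theorem 2.3.** *Let $X$ have countable dimension, let $T:X\to Y$ be bounded and linear with $\rho(T)>0$, and let $\varepsilon_0>0$. Equip $Y\times X$ with the sum norm. Then there are $f:X\to Y\times X$ with $f'(0)=(T,0)$, a Lipschitz convex $g$, and a bounded $C$ with nonempty interior such that $(f,g,C,0)$ is admissible with $a=1$ and some $b,c$, but $\mu\le\varepsilon_0$.*

*Proof.* Take $\theta$ from Lemma 2.2 and $\varepsilon\in\,]0,\theta[$ with $\varepsilon/(\theta-\varepsilon)\le\varepsilon_0$. We place functions from that lemma on disjoint slabs which accumulate at the origin.

*Step 1: the map $f$.* By Proposition 2.1, $T$ has infinite rank. Choose $y_0^*,y_1^*\in Y^*$ such that the functionals $l_i:=y_i^*\circ T$ are linearly independent and $\|l_0\|=1$. Choose $e_0,e_1\in X$ biorthogonal to them. Put $\Pi v:=v-l_0(v)e_0-l_1(v)e_1$, and let $S$ be the closure of $\{v-\Pi v\mid v\in B_X\}$, which is compact.

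Fix $n_0$ with $(4+\|\Pi\|)4^{-n_0}\le1/100$. For $n\ge n_0$, set

$$s_n:=4^{-n},\qquad\eta_n:=s_n^3,\qquad\gamma_n:=s_n^2/100,\qquad I_n:=\,]\tfrac34s_n,\tfrac54s_n[,$$

and let $\varphi_n$ be given by Lemma 2.2 for $\eta_n$ and $S$.

Take a smooth $\chi_0:\mathbb R\to[0,1]$ which equals $1$ on $[\frac34,\frac54]$ and vanishes outside $]\frac12,2[$. The function $\chi(s):=\sum_{n\ge n_0}\eta_n\chi_0(s/s_n)$ is continuously differentiable, equals $\eta_n$ on $I_n$, and satisfies $0\le\chi(s)\le s^2/100$. Define

$$f(v):=\big(Tv,\ \chi(l_1(v))\,v\big).$$

Then $f'(0)=(T,0)$. The derivative $f'$ is bounded and uniformly continuous on $B_X$, so $f$ is uniformly differentiable there.

*Step 2: the set $C$.* The function

$$\Psi_n(y,w):=\inf_{u\in X}\{\varphi_n(u)+\|y-Tu\|+\|w-\eta_nu\|\}$$

is convex and $1$-Lipschitz. Since $\varphi_n\in\mathcal F(U(T,\eta_n))$, it satisfies $\Psi_n(Tv,\eta_nv)=\varphi_n(v)$. Define the convex functions

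$$\begin{aligned}
G_0(y,w)&:=\|y-y_0^*(y)Te_0-y_1^*(y)Te_1\|+y_1^*(y)^2-\varepsilon y_0^*(y),\\
G_n(y,w)&:=\Psi_n(y,w)+2s_ny_1^*(y)-s_n^2+\gamma_n-\varepsilon y_0^*(y),\\
F_0(v)&:=\|T\Pi v\|+l_1(v)^2-\varepsilon l_0(v),\\
F_n(v)&:=\varphi_n(v)+2s_nl_1(v)-s_n^2+\gamma_n-\varepsilon l_0(v).
\end{aligned}$$

They are uniformly bounded and equi-Lipschitz on bounded sets. Let $G$ and $F$ be the suprema of the two families, including the index $0$.

We have $G_0\circ f=F_0$, and $G_n(f(v))=F_n(v)$ if $l_1(v)\in I_n$. Furthermore,

$$\max\{F_n(v),G_n(f(v))\}<F_0(v)\quad\text{if }v\in B_X,\ l_1(v)\notin I_n.\tag{2.8}$$

To see this, put $s:=l_1(v)$ and $m:=\max\{s^2,s_n^2\}$, so that $(s-s_n)^2\ge m/25$. We have

$$\varphi_n(v)\le\|T\Pi v\|+(1+\|\Pi\|)\eta_n,\qquad|G_n(f(v))-F_n(v)|\le\chi(s)+\eta_n.$$

So the left side of (2.8) minus the right side is at most

$$(2+\|\Pi\|)\eta_n+\chi(s)+\gamma_n-(s-s_n)^2\le\frac{3m}{100}-\frac m{25}<0.$$

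It follows that $G\circ f=F$ on $B_X$. Put $C:=\{v\in B_X\mid F(v)\le0\}$. We have $F(0)=0$, and $u_0:=te_0$ satisfies $\|u_0\|<1$ and $F(u_0)=-\varepsilon t<0$ for small $t>0$. Thus $u_0+2cB_X\subseteq C$ for some $c\in\,]0,1]$.

For $v\notin C$, let $z$ be the boundary point of $C$ on the segment $[u_0,v]$, and let $L$ be a unit normal at $z$. Then $L(z-u_0)\ge2c\ge c\|z-u_0\|$. Hence $L(v-z)\ge c\|v-z\|$, which proves (1.2).

*Step 3: the function $g$.* Let $\Sigma$ be the set of pairs $(z,\lambda)$ with $\|z\|<1$, $F(z)=0$ and $\lambda\in\partial G(f(z))$. At such points $z$, Slater's condition and the chain rule give

$$N(C,z)=\mathbb R_+\partial F(z),\qquad\partial F(z)=\partial G(f(z))\circ f'(z).$$

On $\Sigma$, the norms $\|\lambda\|$ are bounded, and $\|\lambda\circ f'(z)\|\ge-F(u_0)/2>0$. Therefore

$$g(\zeta):=\max\Big\{0,\ \sup_{(z,\lambda)\in\Sigma}\frac{\lambda(\zeta-f(z))}{\|\lambda\circ f'(z)\|}\Big\}$$

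is convex and $b$-Lipschitz for some $b$. It vanishes on $f(C)$, since $\lambda(f(y)-f(z))\le F(y)\le0$ for $y\in C$. So $0\in\partial g(f(y))$ for $y\in C$, and $\lambda/\|\lambda\circ f'(z)\|\in\partial g(f(z))$ for $(z,\lambda)\in\Sigma$. This proves (1.1) with $a=r=1$.

*Step 4: the modulus.* Put $\beta_n:=s_n^{5/2}$, so that $\eta_n=o(\beta_n)$ and $\beta_n=o(\gamma_n)$. Let

$$v_n:=s_ne_1+\varepsilon^{-1}(s_n^2+\gamma_n-\beta_n)e_0.$$

Then $v_n\to0$, and $v_n\in S$ for large $n$. The affine function $F_n-\varphi_n$ is nonpositive on $C$ and equals $\beta_n$ at $v_n$. Hence

$$\mathbf d(v_n,C)\ge\frac{\beta_n}{\|2s_nl_1-\varepsilon l_0\|}=\frac{\beta_n}{\varepsilon+o(1)}.\tag{2.9}$$

Write $G=\max\{G_n,H_n\}$ with $H_n:=\sup_{k\ne n}G_k$. For large $n$, using (2.8), we have

$$G_n(f(v_n))\le\beta_n+\eta_n,\qquad H_n(f(v_n))=F_0(v_n)=\beta_n-\gamma_n.$$

Let $(z,\lambda)\in\Sigma$. By the maximum rule, $\lambda=(1-t)\lambda_1+t\lambda_2$ with $t\in[0,1]$, $\lambda_1\in\partial G_n(f(z))$ and $\lambda_2\in\partial H_n(f(z))$. Here $G_n(f(z))=0$ if $t<1$, and $H_n(f(z))=0$ if $t>0$. Thus

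$$\lambda(f(v_n)-f(z))\le\beta_n+\eta_n-t\gamma_n.$$

Suppose that the left side is positive. Then $t\le(\beta_n+\eta_n)/\gamma_n=o(1)$. For large $n$, it follows that $G_n(f(z))=0\ge F_0(z)$, and (2.8) forces $l_1(z)\in I_n$. So $G_n\circ f=F_n$ near $z$, and

$$\lambda_1\circ f'(z)\in\partial\varphi_n(z)+2s_nl_1-\varepsilon l_0.$$

Since $\lambda_1$, $\lambda_2$ and $f'(z)$ are uniformly bounded, we get $\|\lambda\circ f'(z)\|\ge\theta-\varepsilon-o(1)$, uniformly over these pairs. Therefore

$$g(f(v_n))\le\frac{\beta_n+\eta_n}{\theta-\varepsilon-o(1)}.$$

Together with (2.9), this gives $\mu\le\varepsilon/(\theta-\varepsilon)\le\varepsilon_0$. $\square$

Since $\rho(T)$ depends only on the seminorm $\|T(\cdot)\|$, Theorems 2.2 and 2.3 combine into a characterization. It applies, for instance, to the polynomials under any norm.

**Corollary 2.2.** *Let $X$ have countable dimension and let $T:X\to Y$ be bounded and linear. Consider all admissible data on $X$, with arbitrary normed range space, such that $\|f'(x)u\|=\|Tu\|$ for all $u\in X$. The following are equivalent:*

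(i) *$\mu\ge a$ for all these data;*

(ii) *there is $\gamma>0$ such that $\mu\ge\gamma a$ for all these data;*

(iii) *$\rho(T)=0$.*

## 3. AN APPLICATION IN VECTOR OPTIMIZATION

Let $Y$ be ordered by a closed convex pointed cone $K$. We minimize $f$ with respect to $K$ and, following [6], scalarize by $g:=\mathbf d(\cdot,-K)$. This function is sublinear and $1$-Lipschitz, so we may take $b=1$.

Theorem 3.1 of [6] gives a set version of super efficiency [16] in $\varepsilon$–$\delta$ form: if $f(v)$ is close to $f(C)-K$, then it is close to $f(C)$. Theorem 2.2 yields a linear estimate whose constant does not involve $c$. By Proposition 2.1, its condition on $f'(x)$ is automatic for problems with finitely many criteria.

**Theorem 3.1.** *Let $(f,\mathbf d(\cdot,-K),C,x)$ be admissible with constants $a,1,c$, and let $\rho(f'(x))=0$. Then for every $\kappa>\|f'(x)\|/a$ there is $s>0$ such that*

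$$\mathbf d(f(v),f(C))\le\kappa\,\mathbf d(f(v),f(C)-K)\quad\text{for all }v\in B(x,s).$$

*Proof.* Choose $a'\in\,]0,a[$ with $\kappa a'>\|f'(x)\|$. Since $f'$ is continuous at $x$, the map $f$ is $\kappa a'$-Lipschitz on $B(x,3s)$ for small $s$. For $v\in B(x,s)$, we have $\mathbf d(v,C)=\mathbf d(v,C\cap B(x,3s))$, and hence

$$\mathbf d(f(v),f(C))\le\kappa a'\,\mathbf d(v,C).$$

After decreasing $s$, the sublinearity of $g$ and Theorem 2.2 give

$$\mathbf d(f(v),f(y)-K)\ge g(f(v))-g(f(y))\ge a'\,\mathbf d(v,C)$$

for all $v\in B(x,s)$ and $y\in C$. Taking the infimum over $y$ proves the assertion. $\square$

## 4. CONCLUSIONS

For unconstrained problems, the first-order condition (1.1), together with (1.2), guarantees the local modulus $ac$, and this value is attained in every incomplete space. The full modulus $a$ is guaranteed when $\rho(f'(x))=0$. On spaces of countable dimension, no weaker condition on the seminorm $\|f'(x)(\cdot)\|$ suffices. We have not determined the corresponding necessary condition for other incomplete spaces, or for a fixed range space outside the cases of Corollary 2.1. Problems with an additional constraint set also remain to be studied.

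## REFERENCES

[1] J.V. Burke, M.C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim. 31 (1993), 1340-1359.

[2] J.V. Burke, S. Deng, Weak sharp minima revisited Part I: basic theory, Control and Cybernetics 31 (2002), 439-469.

[3] C. Li, L. Meng, L. Peng, J.C. Yao, Weak sharp minima for convex infinite optimization problems in normed linear spaces, SIAM J. Optim. 28 (2018), 1999-2021.

[4] X.Y. Zheng, X.Q. Yang, Weak sharp minima for semi-infinite optimization problems with applications, SIAM J. Optim. 18 (2007), 573-588.

[5] X.Y. Zheng, K.F. Ng, Strong KKT conditions and weak sharp solutions in convex-composite optimization, Math. Program. 126 (2011), 259-279.

[6] S. Hamann, Minimality conditions for convex composite functions and an application in vector optimization, accepted for publication September 3, 2021.

[7] J.M. Borwein, D.W. Tingley, On supportless convex sets, Proc. Amer. Math. Soc. 94 (1985), 471-476.

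[8] V.P. Fonf, On supportless convex sets in incomplete normed spaces, Proc. Amer. Math. Soc. 120 (1994), 1173-1176.

[9] G. Wachsmuth, A convex, finite and lower semicontinuous function with empty subdifferential, arXiv:2409.18650, 2024.

[10] F. Sullivan, A characterization of complete metric spaces, Proc. Amer. Math. Soc. 83 (1981), 345-346.

[11] R.R. Phelps, Removable sets of support points of convex sets in Banach spaces, Proc. Amer. Math. Soc. 99 (1987), 319-322.

[12] N. Ghoussoub, G. Godefroy, B. Maurey, W. Schachermayer, Some topological and geometrical structures in Banach spaces, Mem. Amer. Math. Soc. 70 (1987), no. 378.

[13] A. Brøndsted, R.T. Rockafellar, On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965), 605-611.

[14] K.F. Ng, W.H. Yang, Error bounds for abstract linear inequality systems, SIAM J. Optim. 13 (2002), 24-43.

[15] S. Delpech, A short proof of Pitt's compactness theorem, Proc. Amer. Math. Soc. 137 (2009), 1371-1372.

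[16] J.M. Borwein, D. Zhuang, Super efficiency in vector optimization, Trans. Amer. Math. Soc. 338 (1993), 105-122.
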